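# Stratified Definitions and Induction over Intermediate Logics: A Threshold at Dummett's Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The meta-logic $FO\lambda^{\Delta\mathbb N}$ of McDowell and Miller combines intuitionistic logic with natural number induction and stratified fixed-point definitions. Such definitions are known to add no arithmetical strength over intuitionistic logic, and a great deal over classical logic. We locate the point at which the change occurs. We consider finite derivations whose unification steps can be verified in Peano arithmetic (PA), as is the case for pattern unification, and we allow an arbitrary intermediate propositional logic $L$ to be applied to all formulas. If $L$ is contained in Dummett's logic LC, the derivable $\Pi^0_2$ sentences of arithmetic are exactly those of PA. For every other $L$ they are exactly those of the classical theory $\widehat{ID}_{<\omega}$, whose ordinal is $\Gamma_0$. The main step is a construction of linear Kripke models that satisfy full induction and any finite number of strictly positive fixed-point axioms. It shows that these axioms remain conservative over PA when $(A\supset B)\lor(B\supset A)$ is assumed for all formulas, including those that contain fixed points.

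## INTRODUCTION

Logics with definitions are used to reason about programming languages and inference systems. In the logic $FO\lambda^{\Delta\mathbb N}$ [McDowell and Miller 2002], a definition makes a predicate a fixed point of its clauses. The fixed point is not required to be least or greatest, and all inductive arguments go through the natural numbers. McDowell and Miller interpret an intuitionistic arithmetic in this logic. They also raise, without pursuing it, the possibility of replacing its intuitionistic base by a classical one.

The choice of base matters. Over intuitionistic logic, finitely iterated strictly positive fixed points are conservative over Heyting arithmetic (HA) [Arai 2011]. Over classical logic the same axioms form the theory $\widehat{ID}_{<\omega}$, which has ordinal $\Gamma_0$ [Feferman 1982] and the same arithmetical theorems as $\mathrm{ATR}_0$ [Avigad 1996]. Excluded middle therefore changes which programs can be proved to terminate. This does not happen in arithmetic without definitions.

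In this paper we determine how far the propositional base can be strengthened before such a change occurs. We measure strength by the $\Pi^0_2$ sentences that have finite derivations with PA-verifiable unification steps. The continuum of intermediate logics then splits into two classes. The logics contained in LC, which is axiomatized by $(A\supset B)\lor(B\supset A)$, add nothing. Every other logic adds as much as excluded middle does.

The difficult half is the one about LC. Its axiom compares arbitrary formulas, and so supplies case distinctions on defined predicates that no program can decide. The recursive realizability used in earlier conservation proofs does not validate it. We construct models instead. Their worlds are initial segments of a model of PA, so the linearity axiom holds automatically. The work lies in obtaining fixed points and full induction together.

Part I (Sections 1–3) states the main theorem, reduces it to a question about arithmetic, and proves the lower bound for logics not contained in LC. Part II (Sections 4–9) constructs the linear models, completes the proof, and discusses related work. Section 10 records what remains open.

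## PART I: THE LOGICS AND THE LOWER BOUND

We begin by describing the variants of $FO\lambda^{\Delta\mathbb N}$ and their arithmetical counterparts. We then show that a logic not contained in LC can reproduce every classical proof of a $\Pi^0_2$ sentence.

## 1. The variants of $FO\lambda^{\Delta\mathbb N}$

The logic $FO\lambda^{\Delta\mathbb N}$ is an intuitionistic sequent calculus over simply typed $\lambda$-terms, without quantification over predicates. Its predicate *nat* has right rules for $z$ and $s$. The left rule for *nat* is induction on an arbitrary formula.

A *definition* is a set of clauses $\forall\bar x[p\,\bar t\triangleq B]$. The rule *def*$\mathcal R$ infers an instance of a head from the corresponding instance of its body. The rule *def*$\mathcal L$ infers $p\,\bar u,\Gamma\longrightarrow C$ from the sequents $B\theta,\Gamma\theta\longrightarrow C\theta$. There is one premise for each clause and each $\theta$ in a complete set of unifiers of $p\,\bar u$ with the head of that clause.

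Each predicate has a numerical level. The level of $B\supset C$ is $\max(\mathrm{lvl}(B)+1,\mathrm{lvl}(C))$, and the other connectives and quantifiers take the maximum level of their arguments. The level of a body may not exceed that of its head.

An *intermediate logic* is a consistent set of propositional formulas that contains the intuitionistic theorems and is closed under modus ponens and substitution. For such a logic $L$, we obtain $FO\lambda^{\Delta\mathbb N}(L)$ by adding all substitution instances of members of $L$ as axioms.

Unrestricted use of *def*$\mathcal L$ makes the calculus infinitary. For example, $\lambda x.F(s\,x)$ and $\lambda x.s(F\,x)$ have one unifier for each numeral. We call a derivation *finitary* if it is finite, its definition is finite, and PA proves the completeness of each set of unifiers that it uses. Cuts are allowed. The last condition holds for first-order unification and for higher-order pattern unification [Miller 1991], since the correctness proofs of these algorithms can be carried out in PA.

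Let $\mathcal D(\mathit{arith})$ consist of the clauses

$$
\begin{array}{ll}
I=I\triangleq\top & \\
\mathit{sum}\;z\;J\;J\triangleq\top & \mathit{sum}\;(s\,I)\;J\;(s\,K)\triangleq \mathit{sum}\;I\;J\;K\\
\mathit{prod}\;z\;J\;z\triangleq\top & \mathit{prod}\;(s\,I)\;J\;K\triangleq\exists m(\mathit{prod}\;I\;J\;m\land \mathit{sum}\;m\;J\;K).
\end{array}
$$

For a sentence $B$ of arithmetic, form $B^\circ$ by expressing $+$ and $\times$ through these predicates and relativizing the quantifiers to *nat*. We say that $FO\lambda^{\Delta\mathbb N}(L)$ *proves* $B$ if $B^\circ$ has a finitary derivation using some extension of $\mathcal D(\mathit{arith})$ by clauses for other predicates.

**Theorem 1.1 (Threshold).** *Let $L$ be an intermediate logic, and let provability refer to finitary derivations as above.*

1. *If $L\subseteq\mathrm{LC}$, then every arithmetical sentence proved by $FO\lambda^{\Delta\mathbb N}(L)$ is a theorem of PA, and the two systems prove the same $\Pi^0_2$ sentences.*
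2. *If $L\not\subseteq\mathrm{LC}$, then $FO\lambda^{\Delta\mathbb N}(L)$ and $\widehat{ID}_{<\omega}$ prove the same $\Pi^0_2$ sentences.*

## 2. Definitions as fixed points

A formula $\mathcal A(X,x)$ is *strictly positive* if $X$ occurs in no antecedent of an implication. The theory FP is obtained from HA by repeatedly adding, for each strictly positive $\mathcal A$ in the language built so far, a new predicate $P$ with the axiom

$$\forall x\,(P(x)\leftrightarrow\mathcal A(P,x)).$$

Induction is available for all formulas. Pairing gives fixed points with several arguments, as well as simultaneous fixed points. We write $\mathrm{FP}(L)$ for FP together with all instances of $L$.

A positive formula in negation normal form is strictly positive. So when $L$ is classical logic, $\mathrm{FP}(L)$ is $\widehat{ID}_{<\omega}$.

**Proposition 2.1.** *Let $B$ be an arithmetical sentence.*

1. *If $\mathrm{FP}(L)\vdash B$, then $FO\lambda^{\Delta\mathbb N}(L)$ proves $B$.*
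2. *If $FO\lambda^{\Delta\mathbb N}(L)$ proves $B$, then $B$ follows in $\mathrm{FP}(L)$ from theorems of PA.*

*Proof.* (1) Turn each fixed-point axiom used in the proof into a clause $P\,x\triangleq\mathcal A^\circ(P,x)$. Since $P$ occurs in no antecedent, the level condition holds when $\mathrm{lvl}(P)$ is large enough. The two definition rules give the two halves of the axiom.

The axioms for equality, successor and induction are derived as in McDowell and Miller [2002, Section 3]. Induction shows that *sum* and *prod* are total functions on *nat* that satisfy their recursion equations. Instances of $L$ translate to instances of $L$. All the unification problems involved are first-order.

(2) Interpret each type as the set of Gödel numbers of long normal terms of that type, open terms included. Normalization is primitive recursive. Hence each term denotes a primitive recursive function of the values of its variables, and PA proves the laws of substitution. Interpret *nat* as the set of codes of numerals, so that its left rule becomes induction.

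Read the clauses $\forall\bar y_j[p\,\bar t_j\triangleq B_j]$ for $p$ as the equivalence

$$p(\bar x)\leftrightarrow\bigvee\nolimits_j\exists\bar y_j(\bar x=\bar t_j\land B_j).$$

By the level condition, predicates of the same level as $p$ occur strictly positively on the right, and those of higher level do not occur. So FP supplies solutions, one level at a time.

These equivalences validate *def*$\mathcal R$. They also validate *def*$\mathcal L$. Indeed, a valuation that satisfies $p\,\bar u$ extends to a unifier of $\bar u$ with some $\bar t_j$ that satisfies $B_j$. By a theorem of PA, this unifier is an instance of one used in the premises.

Finally, induction shows that *sum* and *prod* have their intended meaning on numerals. The interpretation of $B^\circ$ is therefore equivalent to $B$. ∎

It will be enough to construct fixed points of one shape. A *game axiom* for a new predicate $Q$ has the form

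$$\forall x\,\big[\,Q(x)\leftrightarrow\forall y\,\big(E(x,y)\supset\exists z\,(F(x,y,z)\land Q(z))\big)\big],\tag{G}$$

where $E$ and $F$ are arbitrary formulas in the earlier language.

**Proposition 2.2.** *Each strictly positive fixed point can be defined, intuitionistically, from a predicate that satisfies a game axiom.*

*Proof.* Given $\mathcal A(X,x)$, let $\langle C\rangle$ be a nonzero code for a subformula $C$ together with values for its free variables. We require $Q(x)$ to hold whenever $x$ is not such a code. If $C$ does not contain $X$, we require $Q\langle C\rangle\leftrightarrow C\land Q(0)$. For subformulas that contain $X$ we require

$$
\begin{array}{ll}
Q\langle X(t)\rangle\leftrightarrow Q\langle\mathcal A(X,t)\rangle, & Q\langle C\supset C'\rangle\leftrightarrow (C\supset Q\langle C'\rangle),\\
Q\langle C\land C'\rangle\leftrightarrow Q\langle C\rangle\land Q\langle C'\rangle, & Q\langle\forall w\,C\rangle\leftrightarrow\forall w\,Q\langle C\rangle,\\
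Q\langle C\lor C'\rangle\leftrightarrow Q\langle C\rangle\lor Q\langle C'\rangle, & Q\langle\exists w\,C\rangle\leftrightarrow\exists w\,Q\langle C\rangle.
\end{array}
$$

Every right side can be written in the form used in (G), because antecedents do not contain $X$. There are finitely many cases and they are decidable, so they combine into one game axiom. Put $P(x):=Q\langle\mathcal A(X,x)\rangle$. Induction on $C$ gives $Q\langle C\rangle\leftrightarrow C[P/X]$, and hence $P(x)\leftrightarrow\mathcal A(P,x)$. ∎

## 3. Logics of finite depth

The bounded depth formulas are

$$bd_0:=\bot,\qquad bd_{k+1}:=p_{k+1}\lor(p_{k+1}\supset bd_k).$$

Thus $bd_1$ is excluded middle. The next fact goes back to Hosoi [1967]. We include its short proof.

**Proposition 3.1.** *If $L\not\subseteq\mathrm{LC}$, then $bd_k\in L$ for some $k\ge1$.*

*Proof.* Let $a_k$ be the value of $bd_k$ in the Lindenbaum algebra of $L$. Then $a_k\le a_{k+1}$, and

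$$(a_{k+1}\supset a_k)=(p_{k+1}\supset a_k)\land((p_{k+1}\supset a_k)\supset a_k)=a_k.$$

If no $a_k$ equals $1$, the $a_k$ increase strictly and form, together with $1$, an infinite linear subalgebra. Every member of $L$ is valid in it. The formulas valid in an infinite linear Heyting algebra are exactly those of LC [Dummett 1959], so $L\subseteq\mathrm{LC}$. ∎

**Proposition 3.2.** *If $L\not\subseteq\mathrm{LC}$, then $\mathrm{FP}(L)$ proves every $\Pi^0_2$ theorem of $\widehat{ID}_{<\omega}$.*

*Proof.* We extend the translation of Friedman [1978] to fixed points. For a formula $q$, form $B^q$ by replacing $\bot$ with $q$, each equation $\alpha$ with $\alpha\lor q$, and each atom $P(t)$ with $P^q(t)\lor q$. Here $P^q$ is a fixed point of the translated operator, with the free variables of $q$ as extra arguments. That operator is again strictly positive.

As usual, the translation preserves intuitionistic derivability, $q$ implies $B^q$, and $G^q$ is equivalent to $G\lor q$ when $G$ is $\Sigma^0_1$. The axioms of FP translate to theorems of FP. For the fixed-point axioms this uses $q\supset\mathcal A^q$.

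Let $\mathrm{FP}_k$ be FP with all instances of $bd_k$. Suppose that $\mathrm{FP}_1$ proves a $\Sigma^0_1$ formula $G$, possibly with free variables. We show by induction on $k\ge1$ that $\mathrm{FP}_k\vdash G$. By Proposition 3.1 this suffices.

Let $\beta$ be any instance of $bd_k$. The $\beta$-translation of $A\lor\neg A$ is $A^\beta\lor(A^\beta\supset\beta)$, which is an instance of $bd_{k+1}$. Translating the classical proof of $G$ gives

$$\mathrm{FP}_{k+1}\vdash\beta\lor G.\tag{1}$$

Now apply the $G$-translation to a proof of $G$ in $\mathrm{FP}_k$. The translation of an axiom $bd_k(A_1,\dots,A_k)$ follows from $G$. It also follows from $bd_k(A_1^G,\dots,A_k^G)$, because $\bot$ occurs positively in $bd_k$. By (1) it is provable in $\mathrm{FP}_{k+1}$. Hence $\mathrm{FP}_{k+1}$ proves $G^G$, and so it proves $G$. ∎

## PART II: LINEAR MODELS FOR DEFINITIONS

In this part we prove that $\mathrm{FP}(\mathrm{LC})$ is conservative over PA. Starting from a model of PA, we add one fixed point at a time to a linear Kripke model. Our reasoning about these models is classical.

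## 4. Motivation from games

Axiom (G) describes a game. At position $x$ an attacker chooses $y$ with $E(x,y)$, a defender answers with $z$ such that $F(x,y,z)$, and play continues from $z$. One solution for $Q$ says that the defender can go on forever, but this need not be arithmetical. Suppose, however, that her answers are bounded by a function $c$. Then a win for the attacker is witnessed by a finite tree, and we can speak of it in arithmetic.

We shall let $Q(x)$ say that the defender survives under some bound from a family $\mathcal I$. The world at time $u$ will consist of the numbers at most $c(u)$ for some $c\in\mathcal I$. Every number $y$ is then present by time $y$, so a universal statement in the Kripke model concerns all numbers.

Two properties of $\mathcal I$ are needed. To verify (G), we must pass from a bound for each $y$ to one bound for all $y$. We obtain this by a saturation construction. To verify induction up to a possibly nonstandard number $t$, we must iterate an operation on bounds $t$ times without leaving $\mathcal I$. For this we use a single operation that iterates $u$ times at time $u$. It dominates the $t$-fold iterate only from time $t$ onward. That is enough, because forcing at $t$ does not depend on earlier worlds.

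## 5. Timelines

Consider a structure $\mathfrak N=(N,D,X_1,\dots,X_m)$, where $N\models\mathrm{PA}$ and the other components are binary relations. Write $D_u=\{x:D(u,x)\}$, and define $X_{j,u}$ similarly. For $t\in N$, let $\mathfrak N|t$ be the structure obtained by replacing $D_u$ and $X_{j,u}$ with $D_{\max(t,u)}$ and $X_{j,\max(t,u)}$. It has the same universe as $\mathfrak N$, but it has forgotten the times before $t$. Definability will always allow arbitrary parameters from $N$.

**Definition 5.1.** The structure $\mathfrak N$ is a *timeline* if the following conditions hold.

- **(T1)** Each $D_u$ is an initial segment of $N$ that contains $u$ and is closed under successor, $+$ and $\times$.
- **(T2)** If $v\in D_u$, then $D_v\subseteq D_u$ and $X_{j,v}\subseteq X_{j,u}$ for all $j$.
- **(T3)** Every set $U$ definable in $\mathfrak N|t$ satisfies induction up to $t$. That is, if $0\in U$, and $x+1\in U$ whenever $x\in U$ and $x<t$, then $t\in U$.

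These conditions pass to elementary extensions. If $t\le v\in D_t$, then (T2) gives $\mathfrak N|v=\mathfrak N|t$. So sets definable in $\mathfrak N|t$ satisfy induction along all of $D_t$. We call this *induction at $t$*. We do not assume induction along all of $N$ for such sets.

A timeline is a linear Kripke model. Its worlds are the elements of $N$ in their usual order. The domain at $u$ is $D_u$, and the $j$th unary predicate holds there of the members of $X_{j,u}$. We write $u\Vdash A$ for forcing.

**Proposition 5.2.** *In a timeline the following hold.*

1. *For each formula $A$, the relation $u\Vdash A(\bar x)$ restricted to $u\ge t$ is definable in $\mathfrak N|t$.*
2. *If $u\le v\in D_u$, then $u$ and $v$ force the same formulas with parameters in $D_u$.*
3. *Every world forces the axioms of HA, induction for all formulas, and all instances of LC.*

*Proof.* Both (1) and (2) follow by induction on formulas. For (1), the forcing clauses at $u$ mention no world before $u$. For (2), all worlds between $u$ and $v$ have the same domain and predicates. In (3), the basic axioms hold by (T1), and LC holds by linearity. The induction axiom for $A$ follows from induction at $u$, applied to $\{x\in D_u:u\Vdash A(x)\}$. ∎

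Fix a finite set $\Phi$ of formulas that is closed under subformulas. These are the formulas whose meaning we shall preserve when a new fixed point is added. Let $h(u)$ be the least $w\ge(u+1)^2$ with the following property:

> whenever $\exists y\,A\in\Phi$, $\bar x\le u$ and $u\Vdash\exists y\,A(\bar x,y)$, there is $y\le w$ with $u\Vdash A(\bar x,y)$.

The codes of the tuples $\bar x\le u$ are bounded in $D_u$. Induction at $u$ on these codes gives such a $w$ in $D_u$, and another induction at $u$ gives the least one. Thus $h(u)\in D_u$. The restriction of $h$ to arguments $u\ge t$ is definable in $\mathfrak N|t$.

The function $h$ is monotone. If $u\le v\in D_u$, this follows from Proposition 5.2(2). If $v\notin D_u$, then $h(u)<v\le h(v)$.

Finally, for $w\in D_u$, induction at $u$ shows that $N$ contains a code for the finite table of $h$ on $[u,w]$.

## 6. Bounds of higher type

Throughout this section $\mathfrak N$ is a timeline and $h$ is as above. The bounds on the defender are functions on $N$. To verify induction we also need operations on bounds at all simple types.

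### 6.1 Monotone functionals

Regard the elements of $N$ as oracle programs. Write $e[\bar a;u]=k$ if, for some $w\in D_u$, the following is true in $N$: program $e$, given input $(\bar a,u)$ and the table of $h$ on $[u,w]$, halts with output $k$ and makes no query outside that table. The tables agree with each other, so $k$ is unique. For $u\ge t$ this relation is definable in $\mathfrak N|t$. When $\bar a$ is empty we write $e(u)$.

The $s$-$m$-$n$ theorem gives a primitive recursive application operation with

$$(e\cdot a)[\bar a;u]\simeq e[a,\bar a;u].$$

Application associates to the left. The iterates $f^0\cdot a=a$ and $f^{n+1}\cdot a=f\cdot(f^n\cdot a)$ are primitive recursive in $n$, $f$ and $a$, so they exist for every $n\in N$.

Types are built from a base type $\iota$ by $\to$. For $\tau=\sigma_1\to\dots\to\sigma_n\to\iota$ we define a set $M_t^\tau$ and a preorder $\le_t$ on it, by recursion on $\tau$. Arguments are understood to have the types $\sigma_1,\dots,\sigma_n$.

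- We put $e\in M_t^\tau$ if, whenever $t\le u\le v$ and $\bar a\le_u\bar b$ in $M_u$, the values below are defined and
$$u\le e[\bar a;u]\le e[\bar b;v]\in D_v.$$
- We put $e\le_t e'$ if $e[\bar a;u]\le e'[\bar a;u]$ for all $u\ge t$ and $\bar a\in M_u$.

Write $\equiv_t$ for the equivalence induced by $\le_t$. Both $M_t^\tau$ and $\le_t$ are definable in $\mathfrak N|t$, and both grow with $t$.

We use the following programs, at all instances of the indicated types.

$$
\begin{array}{lll}
\mathsf H:&\iota&\mathsf H(u)=h(u)\\
\mathsf C:&\iota\to\iota\to\iota&\mathsf C[a,b;u]=a(b(u))\\
\mathsf J:&\sigma\to\sigma\to\sigma&\mathsf J[a,b,\bar d;u]=\max(a[\bar d;u],b[\bar d;u])\\
\mathsf K:&\sigma\to\tau\to\sigma&\mathsf K[a,b,\bar d;u]=a[\bar d;u]\\
\mathsf S:&(\rho\to\sigma\to\tau)\to(\rho\to\sigma)\to\rho\to\tau&\mathsf S[a,b,c,\bar d;u]=(a\cdot c\cdot(b\cdot c))[\bar d;u]\\
\mathsf R:&(\sigma\to\sigma)\to\sigma\to\sigma&\mathsf R[f,a,\bar d;u]=\max_{n\le u}\,(f^n\cdot a)[\bar d;u]
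\end{array}
$$

**Proposition 6.1.**

1. *Application preserves $M_t$ and is monotone for $\le_t$ in both arguments.*
2. *The six programs belong to $M_0$. On $M_t$, the programs $\mathsf K$ and $\mathsf S$ satisfy their usual equations up to $\equiv_t$, and $\mathsf J\cdot a\cdot b$ is an upper bound of $a$ and $b$.*
3. *If $f,a\in M_t$ and $n\le t$, then $f^n\cdot a\in M_t$ and $f^n\cdot a\le_t\mathsf R\cdot f\cdot a$.*
4. *If $e\in M_t$, $g\in M_0$ and $e\le_t g$, then some $e'\in M_0$ satisfies $e'\equiv_t e$ and $e'\le_0 g$.*

*Proof.* Part (1) is immediate from the definitions, and it yields (2) for $\mathsf J$, $\mathsf K$ and $\mathsf S$. The case of $\mathsf H$ follows from the properties of $h$. For $\mathsf C$, note that $u\le b(u)\in D_u$. Hence $D_{b(u)}=D_u$, and the table needed to compute $a(b(u))$ is part of a table available at $u$. The required inequalities follow from those for $a$ and $b$.

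Consider $\mathsf R$. Let $f\le_u f'$ and $a\le_u a'$ in $M_u$. By (1) and induction at $u$, for every $n\le u$ the iterates $f^n\cdot a$ and $f'^n\cdot a'$ belong to $M_u$, and $f^n\cdot a\le_u f'^n\cdot a'$.

Given $\bar d\in M_u$, a second induction at $u$ gives one $w\in D_u$ that bounds the queries and outputs of all the computations $(f^n\cdot a)[\bar d;u]$ with $n\le u$. So $N$ can compute their maximum from one table, and the result lies in $D_u$. Increasing the arguments or the time does not decrease any term of this maximum, and a later time only adds terms. Thus $\mathsf R\in M_0$. Part (3) follows, because $n\le t$ is among the indices of the maximum at every time $u\ge t$.

For (4), let $e'[\bar a;u]$ be $u$ when $u<t$, and $e[\bar a;u]$ otherwise. In checking $e'\in M_0$, the only new case is $u<t\le v$, where $e'[\bar a;u]=u\le v\le e[\bar b;v]$. Clearly $e'\equiv_t e$. We have $e'\le_0 g$ because $u\le g[\bar a;u]$ at the times before $t$. ∎

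### 6.2 Saturated ideals

An *ideal* is a family of sets $\mathcal I^\tau\subseteq M_0^\tau$ that contains the six programs, is closed under application, and is closed downward under $\le_0$. It need not be definable. Every $\mathcal I^\tau$ is nonempty, by $\mathsf H$ and $\mathsf K$, and directed, by $\mathsf J$. The downward closure of the applicative combinations of the six programs is an ideal.

We call $\mathcal I$ *saturated* if

$$\forall\bar b\in\mathcal I\ \forall x\ \exists c\in\mathcal I\ \varphi(\bar b,c,x)\quad\Longrightarrow\quad\exists g\in\mathcal I\ \forall\bar b\in\mathcal I\ \forall x\ \varphi(\bar b,g\cdot\bar b,x)\tag{S}$$

for every relation $\varphi$ definable in $\mathfrak N$ that is monotone in $c$ for $\le_0$ on $M_0$. Here $\bar b$ and $c$ have fixed types, $\bar b$ may be empty, and $x$ ranges over all of $N$.

**Proposition 6.2.** *Some elementary extension of $\mathfrak N$ has a saturated ideal.*

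*Proof.* For structures with ideals, call $(\mathfrak N',\mathcal I')$ a *good extension* of $(\mathfrak N,\mathcal I)$ if $\mathfrak N\preceq\mathfrak N'$, $\mathcal I\subseteq\mathcal I'$, and the following holds: every formula with parameters in $\mathfrak N$ that is true of all tuples from $\mathcal I$ of given types is true of all such tuples from $\mathcal I'$. This relation is transitive. The union of a chain of good extensions is a good extension of each member.

We first show that one instance of (S) can be secured permanently. If its conclusion holds in $(\mathfrak N,\mathcal I)$, the same $g$ works in every good extension. Otherwise, for each $g\in\mathcal I$ of the relevant type, choose $\bar b_g\in\mathcal I$ and $x_g$ with

$$\neg\varphi(\bar b_g,\,g\cdot\bar b_g,\,x_g).$$

The set of these $g$ is directed, so it carries an ultrafilter that contains every cone $\{g:g_0\le_0 g\}$. Let $\mathfrak N'$ be the ultrapower, and let $\bar b^*$ and $x^*$ be the elements represented by $\bar b_g$ and $x_g$. Define, in $\mathfrak N'$,

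$$\mathcal I'=\{e\in M_0: e\le_0 g_0\cdot\bar b^*\text{ for some }g_0\in\mathcal I\}.$$

Using $\mathsf K$ we see that $\mathcal I\subseteq\mathcal I'$. By bracket abstraction, each $(g_0\cdot\bar b^*)\cdot(g_1\cdot\bar b^*)$ is equivalent to some $g_2\cdot\bar b^*$ with $g_2\in\mathcal I$. Since application is monotone, $\mathcal I'$ is an ideal.

Let $e\le_0 g_0\cdot\bar b^*$ be represented by $(e_g)$. For almost all $g$ we have

$$e_g\le_0 g_0\cdot\bar b_g\in\mathcal I,$$

and hence $e_g\in\mathcal I$. By Łoś's theorem the extension is good. If $e$ has the type of $c$, then also $e_g\le_0 g\cdot\bar b_g$ for almost all $g$. Monotonicity gives $\neg\varphi(\bar b_g,e_g,x_g)$ for those $g$. Thus

$$\forall c\in\mathcal I'\ \neg\varphi(\bar b^*,c,x^*).$$

This remains true in all further good extensions, so the premise of (S) fails in all of them.

Treat all instances with parameters in $\mathfrak N$ along a transfinite chain. Then repeat the whole procedure $\omega$ times, to cover the new parameters. The union satisfies every instance of (S). ∎

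### 6.3 Preservation of induction

Let $\mathcal I$ be saturated and fix $t\in N$. Call a relation *$t$-simple* if it has the form

$$\exists c\in\mathcal I^\iota\ \psi(c,\bar x),$$

where $\psi$ is definable in $\mathfrak N|t$ and is monotone in $c$ for $\le_t$ on $M_t^\iota$. Every relation definable in $\mathfrak N|t$ is $t$-simple.

**Proposition 6.3.** *Every subset of $N$ that is first-order definable from $t$-simple relations satisfies induction up to $t$.*

*Proof.* We localize the ideal at $t$, put definable relations into a normal form, and then iterate a bound for the induction step.

*Localization.* Let

$$\mathcal I_t=\{e\in M_t:e\le_t g\text{ for some }g\in\mathcal I\}.$$

This family contains $\mathcal I$, is closed under application, and is directed and closed downward under $\le_t$. By Proposition 6.1(3),

$$f,a\in\mathcal I_t\text{ and }n\le t\quad\Longrightarrow\quad f^n\cdot a\in\mathcal I_t.\tag{2}$$

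By Proposition 6.1(4), each member of $\mathcal I_t$ is $\equiv_t$-equivalent to a member of $\mathcal I$. So quantifiers over $\mathcal I_t$ and over $\mathcal I$ are interchangeable in front of relations that respect $\equiv_t$. In particular, (S) holds with $\mathcal I_t$ in place of $\mathcal I$ whenever $\varphi$ respects $\equiv_t$ and is monotone in $c$ for $\le_t$. From now on, monotonicity refers to $\le_t$ on $M_t$.

*Normal form.* Put $\tau_0=\iota$ and $\tau_{k+1}=\tau_k\to\tau_k$. A *representation* of a relation $U$ is an equivalence

$$U(\bar x)\iff\forall b\in\mathcal I_t^{\tau_k}\ \exists c\in\mathcal I_t^{\tau_k}\ \varphi(b,c,\bar x),\tag{3}$$

where $\varphi$ is definable in $\mathfrak N|t$, antitone in $b$ and monotone in $c$. Every $t$-simple relation has a representation with $k=0$.

We can always raise $k$ by one. Fix $o\in\mathcal I^{\tau_k}$ and use $\varphi(b\cdot o,c\cdot o,\bar x)$. This works because $a\equiv_t\mathsf K\cdot a\cdot o$.

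Suppose that $\varphi$ and $\varphi'$ represent $U$ and $U'$ at the same type. Then $\varphi\lor\varphi'$ represents $U\lor U'$: if $b$ refutes $U$ and $b'$ refutes $U'$, their join refutes both. By (S), with $b$ as a parameter, $\forall y\,\varphi$ represents $\forall y\,U$.

For negation, define

$$\varphi^+(f,b,\bar x):\iff\forall b'\in M_t\,\big(b'\le_t b\Rightarrow\varphi(b',f\cdot b',\bar x)\big).$$

This relation is definable in $\mathfrak N|t$, monotone in $f$ and antitone in $b$. By (S) and the downward closure of $\mathcal I_t$,

$$U(\bar x)\iff\exists f\in\mathcal I_t^{\tau_{k+1}}\ \forall b\in\mathcal I_t^{\tau_k}\ \varphi^+(f,b,\bar x).\tag{4}$$

Hence $\neg\varphi^+(f,b\cdot o,\bar x)$ represents $\neg U$ at type $\tau_{k+1}$, with $f$ as the universal variable and $b$ as the existential one. It follows that every relation definable from $t$-simple ones has a representation.

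*Induction.* Let $U$ be a set represented by $\varphi$. Suppose that $U(0)$ holds, and that $U(x)$ implies $U(x+1)$ for $x<t$. For all $f,b\in\mathcal I_t$ and $x<t$, there is $c\in\mathcal I_t$ with

$$\varphi^+(f,c,x)\Rightarrow\varphi(b,c,x+1).$$

Indeed, either the antecedent fails for some $c$, or $U(x)$ holds by (4). In the second case $U(x+1)$ holds, and (3) supplies $c$.

The displayed implication is monotone in $c$. So (S) gives $g\in\mathcal I_t^{\tau_{k+2}}$ such that

$$\varphi^+(f,\,g\cdot f\cdot b,\,x)\Rightarrow\varphi(b,\,g\cdot f\cdot b,\,x+1)\tag{5}$$

for all $f,b\in\mathcal I_t$ and $x<t$.

Choose a witness $f_0$ for $U(0)$ in (4), and let $b\in\mathcal I_t^{\tau_k}$ be arbitrary. For $x\le t$ put

$$f_x=g^x\cdot f_0,\qquad f^*=\mathsf R\cdot g\cdot f_0,\qquad b_x=(g\cdot f^*)^{t-x}\cdot b.$$

All of these lie in $\mathcal I_t$, by (2), and $f_x\le_t f^*$.

We claim that $\varphi^+(f_x,b_x,x)$ holds for all $x\le t$. This property of $x$ is definable in $\mathfrak N|t$, so (T3) applies to it. It holds at $0$ by the choice of $f_0$.

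Assume it at $x<t$, and let $b'\le_t b_{x+1}$. Then $b'\in\mathcal I_t$, and

$$g\cdot f_x\cdot b'\le_t g\cdot f^*\cdot b_{x+1}=b_x.$$

Since $\varphi^+$ is antitone in its second argument, we have $\varphi^+(f_x,g\cdot f_x\cdot b',x)$. By (5) we obtain $\varphi(b',f_{x+1}\cdot b',x+1)$. This proves the claim at $x+1$.

At $x=t$ the claim gives $\varphi(b,f_t\cdot b,t)$, and $f_t\cdot b\in\mathcal I_t$. Since $b$ was arbitrary, $U(t)$ holds by (3). ∎

## 7. Adding a fixed point

We now carry out the plan of Section 4.

**Proposition 7.1.** *Let $\mathfrak N$ be a timeline. Let $\Phi$ be a finite set of formulas in its language that is closed under subformulas and contains $E$ and $F$. There is a timeline with one more predicate $Q$ that forces (G), and whose world $0$ forces the same sentences of $\Phi$ as world $0$ of $\mathfrak N$.*

*Proof.* Define $h$ from $\Phi$. By Proposition 6.2 we may pass to an elementary extension and assume that $\mathfrak N$ has a saturated ideal $\mathcal I$.

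*The bounded game.* Let $c\in M_u^\iota$. A *$c$-refutation of $x$ from $u$* is a sequence of triples $(x_i,v_i,y_i)$, coded in $N$, with $x_0=x$, such that for every $i$:

- $u\le v_i$, both $x_i$ and $y_i$ are at most $v_i$, and $v_i\Vdash E(x_i,y_i)$;
- for each $z\le c(v_i)$ with $v_i\Vdash F(x_i,y_i,z)$, there is $j>i$ with $x_j=z$ and $v_j\ge c(v_i)$.

Let $W(c,u,x)$ say that there is no such refutation. For $u\ge t$ and $c\in M_t^\iota$, this relation is definable in $\mathfrak N|t$. It is monotone in $u$, and monotone in $c$ for $\le_t$, because a refutation remains one when either is decreased.

For $x\le u$ we claim that

$$
\begin{aligned}
W(c,u,x)\iff{}&\forall v\ge u\ \forall y\le v\ \big[\,v\Vdash E(x,y)\Rightarrow\\
&\qquad\exists z\le c(v)\,\big(v\Vdash F(x,y,z)\text{ and }W(c,c(v),z)\big)\big].
\end{aligned}\tag{6}
$$

Suppose that a refutation begins with $(x,v,y)$, and that $z\le c(v)$ satisfies $v\Vdash F(x,y,z)$. Take the index $j$ provided for $z$. The entries from $j$ onward whose times are at least $c(v)$ form a refutation of $z$ from $c(v)$. So the right side of (6) fails.

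Conversely, suppose that the right side fails at $v$ and $y$. Then every $z\le c(v)$ with $v\Vdash F(x,y,z)$ has a refutation from $c(v)$. Consider the following property of $n$: some coded sequence satisfies the two conditions above, with $c(v)$ in place of $u$, and contains an entry for each such $z<n$. This property is definable in $\mathfrak N|v$. It holds at $0$, and passes from $n$ to $n+1$ by concatenation. Since $c(v)\in D_v$, induction at $v$ gives it for $n=c(v)+1$. Prefixing $(x,v,y)$ produces a refutation of $x$ from $u$. This proves (6).

*The new timeline.* Define

$$
\begin{aligned}
D'_u&=\{x:\exists c\in\mathcal I^\iota\ \ x\le c(u)\},\\
Q_u&=\{x:\exists c\in\mathcal I^\iota\ \ (x\le c(u)\text{ and }W(c,c(u),x))\},
\end{aligned}
$$

and let $\mathfrak N'=(N,D',X_1,\dots,X_m,Q)$. Note that $u\in D'_u$ and $Q_u\subseteq D'_u\subseteq D_u$.

Condition (T1) holds because $\mathcal I^\iota$ is directed and closed under composition with $h$, and $h(w)\ge(w+1)^2$.

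For (T2), let $v\le c(u)$ with $c\in\mathcal I^\iota$. Given $c'\in\mathcal I^\iota$, put $c''=\mathsf C\cdot c'\cdot c$. Then $c'\le_0c''$ and $c'(v)\le c''(u)$. This gives $D'_v\subseteq D'_u$ and, by the monotonicity of $W$, also $Q_v\subseteq Q_u$. The old predicates satisfy (T2) because $v\in D_u$.

Every basic relation of $\mathfrak N'|t$ is $t$-simple. So (T3) follows from Proposition 6.3, and $\mathfrak N'$ is a timeline. Write $\Vdash'$ for its forcing relation.

*Preservation of $\Phi$.* We show by induction on $A\in\Phi$ that

$$u\Vdash' A(\bar x)\iff u\Vdash A(\bar x)\qquad\text{for all }u\text{ and all }\bar x\in D'_u.\tag{7}$$

The atomic and propositional cases are immediate. One direction of each quantifier case follows from $D'_u\subseteq D_u$. We check the other directions, using Proposition 5.2(2).

Suppose that $u\Vdash\exists y\,A(\bar x,y)$. Put $v=\max(u,\bar x)\in D'_u$. The worlds $u$ and $v$ are equivalent in $\mathfrak N$, so there is a witness $y\le h(v)$. It belongs to $D'_u$.

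Suppose that $u\nVdash\forall y\,A(\bar x,y)$. Then $r\nVdash A(\bar x,y)$ for some $r\ge u$ and $y\in D_r$. Put $v=\max(r,y)\in D_r$. We have $v\nVdash A(\bar x,y)$ and $y\in D'_v$. By the induction hypothesis, this is also a counterexample in $\mathfrak N'$.

*The game axiom.* Let $x\in Q_t$, with witness $c$. Suppose that $r\ge t$, $y\in D'_r$ and $r\Vdash' E(x,y)$. Put $v=\max(r,c(t),y)\in D'_r$. Then $v\Vdash E(x,y)$ by (7). Applying (6) at $u=c(t)$ gives $z\le c(v)$ with $v\Vdash F(x,y,z)$ and $W(c,c(v),z)$. Thus $z\in Q_v\subseteq Q_r$. By Proposition 5.2(2) and (7), we also have $r\Vdash' F(x,y,z)$. So $t$ forces the right side of (G) for $x$.

Conversely, let $x\in D'_t$, and suppose that $t$ forces the right side of (G) for $x$ in $\mathfrak N'$. Put $u=\max(t,x)$. Take any $v\ge u$ and $y\le v$ with $v\Vdash E(x,y)$. By (7) there is $z\in Q_v$ with $v\Vdash F(x,y,z)$. By the definition of $Q_v$, the bracketed condition in (6) holds for some $c\in\mathcal I^\iota$. If $v\nVdash E(x,y)$, that condition holds for every $c$.

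The condition is monotone in $c$. By (S), with $\bar b$ empty, a single $c\in\mathcal I^\iota$ works for all these pairs $(v,y)$. Then (6) gives $W(c,u,x)$, and hence $W(c,c(u),x)$. Therefore $x\in Q_u\subseteq Q_t$. ∎

**Theorem 7.2 (Conservation over LC).** *Every arithmetical sentence that follows in $\mathrm{FP}(\mathrm{LC})$ from theorems of PA is a theorem of PA.*

*Proof.* Let $B$ follow in this way from theorems $B_1,\dots,B_n$ of PA. By Proposition 2.2 we may assume that the proof uses finitely many predicates $Q_1,\dots,Q_m$, each given by a game axiom over its predecessors.

Suppose that $N\models\mathrm{PA}+\neg B$. Setting $D_u=N$ for all $u$ gives a timeline in which forcing is truth in $N$. Apply Proposition 7.1 to add $Q_1,\dots,Q_m$ in order. At each step, include in $\Phi$ the sentences $B,B_1,\dots,B_n$ and the game axioms already obtained.

World $0$ of the final timeline forces the $B_i$ and all the game axioms. By Proposition 5.2(3) it also forces HA, full induction and LC. It does not force $B$. This contradicts the soundness of Kripke semantics. ∎

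## 8. The strength of the variants

*Proof of Theorem 1.1.* Let $L\subseteq\mathrm{LC}$. By Proposition 2.1(2) and Theorem 7.2, every arithmetical sentence proved by $FO\lambda^{\Delta\mathbb N}(L)$ is a theorem of PA. Conversely, HA proves every $\Pi^0_2$ theorem of PA [Friedman 1978], and Proposition 2.1(1) applies.

Let $L\not\subseteq\mathrm{LC}$. Propositions 3.2 and 2.1(1) give every $\Pi^0_2$ theorem of $\widehat{ID}_{<\omega}$. The converse follows from Proposition 2.1(2), since $L$ is contained in classical logic. ∎

**Corollary 8.1.** *For an intermediate logic $L$, the following are equivalent.*

1. *$L\not\subseteq\mathrm{LC}$.*
2. *$FO\lambda^{\Delta\mathbb N}(L)$ proves the consistency of PA by a finitary derivation.*
3. *$FO\lambda^{\Delta\mathbb N}(L)$ proves the arithmetized normalization theorem for Gödel's system T by a finitary derivation.*

*Proof.* Both statements are $\Pi^0_2$. Both are well known to be unprovable in PA and provable in $\mathrm{ATR}_0$, which has the same arithmetical theorems as $\widehat{ID}_{<\omega}$ [Avigad 1996]. ∎

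The growth of domains in our models is necessary. First-order Gödel logic adds to LC the constant domain schema

$$\forall x(A\lor B)\supset(\forall x\,A)\lor B\qquad(x\text{ not free in }B),$$

and a standard truth argument shows that Theorem 7.2 does not extend to it.

**Proposition 8.2.** *FP with the constant domain schema proves the consistency of PA.*

*Proof.* Tarski's clauses for arithmetical sentences in negation normal form are strictly positive. Let $T$ be a fixed point of these clauses, and write $\bar\phi$ for the dual of $\phi$. By induction on the number of logical symbols, exactly one of $T(\phi)$ and $T(\bar\phi)$ holds. In the quantifier case, the schema takes us from $\forall n\,(T(\phi(n))\lor T(\bar\phi(n)))$ to $\forall n\,T(\phi(n))\lor\exists n\,T(\bar\phi(n))$.

Thus $T$ is a decidable, compositional truth predicate that may be used in inductions. The axioms of PA are true in its sense, and classical inference preserves truth. Induction on proofs gives consistency. ∎

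## 9. Related work

The closest results concern fixed points over intuitionistic logic. Buchholz [1997] proved conservation over HA for implication-free operators and almost negative sentences, and Arai [1998] extended this to all arithmetical sentences. Rüede and Strahm [2002] treated strictly positive operators, for negative and $\Pi^0_2$ sentences. Arai [2011] proved full conservation for their finite iterations. Granberg Olsson and Leigh [2021] gave a realizability proof of full conservation in the uniterated case.

Excluded middle may also be assumed for purely arithmetical formulas, and the result is then conservative over PA [Arai 2015]. In all of these theorems, formulas that contain fixed points are handled intuitionistically. Theorem 7.2 allows LC for those formulas as well, and Proposition 3.2 shows that no stronger propositional logic can be allowed. We know of no earlier conservation theorem of this kind.

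Several of our tools are borrowed. Section 3 combines Hosoi's analysis of finite depth with Friedman's translation. The reading of fixed points as games is standard [Moschovakis 1974], and the study of initial segments that satisfy induction goes back to Kirby and Paris [1977]. The sets $M_t$ are a time-dependent form of the majorizable and hereditarily monotone functionals of Howard [1973] and Gandy [1980].

Principle (S) and normal form (3) are modeled on the reduction procedure of Nelson [1977] and on the nonstandard functional interpretations of van den Berg, Briseid and Safarik [2012] and Ferreira and Gaspar [2015]. The forward and backward iterations in Proposition 6.3 follow the usual functional interpretation of induction. The chain construction in Proposition 6.2 is in the spirit of Herbrand saturation [Avigad 2002].

What we add to these methods is the use of a single ideal to generate all the worlds, with induction at each world restricted to properties of its future. This restricted induction suffices for the Kripke model, and it survives the addition of a fixed point. The construction can therefore be repeated through any finite number of levels.

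## 10. Conclusion

We have classified the intermediate propositional logics by the $\Pi^0_2$ strength that they give to finitary derivations in $FO\lambda^{\Delta\mathbb N}$. Dummett's logic is the greatest one that keeps this strength at PA. Every logic not contained in it reaches the strength of the classical variant.

Some questions remain. We have not given cut-free calculi for the variants. Nor have we shown that $\mathrm{FP}(\mathrm{LC})$ is conservative, for all arithmetical sentences, over HA extended by LC. Our proof starts from a classical model, and a proof of that statement would have to handle arbitrary linear Kripke models. Finally, Proposition 8.2 shows that quantifier principles can raise the strength on their own, and it would be interesting to classify those as well.
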